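\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\lam{\lambda}
\def\gam{\gamma}
\def\eps{\epsilon}
\def\veps{\varepsilon}
\def\hbeta{\hat{\beta}}
\def\real{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\bA{\mathbf{A}}
\def\one{\mathbf{1}}
\def\sgn{\mathrm{sgn}}

\begin{document}

\begin{center}
\textbf{\large How Stable Is a Semi-Penalized Estimator?\\
Significance Reversals and the Smoothness of the Solution Path}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
Huang, Ma, Zhang and Zhou (2013) observed that an unpenalized coefficient in a penalized regression is insensitive to the penalty level, and asked for a quantitative account of this stableness. We study how far it extends without a minimum signal condition, for strictly convex criteria with the Lasso or minimax concave penalty (MCP). For every condition number $\kappa>1$, we construct $s$-sparse Gaussian models in which the estimate of a zero coefficient switches between significantly positive and significantly negative at least $s^{e_1-\eps}$ times, where $1/e_1=2+(4/\pi)\arctan\kappa^{-1/2}$. The switches occur with high probability, at penalty levels above a constant multiple of the universal one, while the penalty varies by an arbitrarily small fixed percentage. The exponent is exact among paths on which each penalized coefficient crosses at most one breakpoint of the penalty. For unrestricted Lasso and MCP paths we prove upper bounds with somewhat larger explicit exponents. All these exponents tend to $1/3$ as $\kappa\to1$ and to $1/2$ as $\kappa\to\infty$. The upper bounds follow from a fractional smoothness estimate for the derivative of the path, with constants free of the dimension.

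\medskip\noindent
\textit{Some key words.} Concave penalty; Condition number; Hardy inequality; Lasso; Solution path; Stableness.

\section{Introduction}

We work with the regression model
\begin{equation}
\label{model}
y=\sum_{k=1}^p x_k\beta_k+\veps,\qquad \veps\sim N(0,\sigma^2I_n),
\end{equation}
in which $X=(x_1,\ldots,x_p)$ is fixed and $\beta$ is sparse. The SPIDR method of Huang, Ma, Zhang and Zhou (2013) estimates $\beta_j$ by penalizing every other coefficient at a level $\lam$. It then selects variables through the $z$-statistics of the resulting estimates $\hbeta_j(\lam)$. Those authors found in simulations that $\hbeta_j(\lam)$ changes little with $\lam$. They called this feature stableness, and used it to justify a single choice of $\lam$ for all $p$ fits. Their theorems explain it when every nonzero coefficient is large, since $\hbeta_j(\lam)$ then equals, with high probability, an ideal estimator that does not involve $\lam$. They left open how to measure stableness and what can be said about the derivative of the path.

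Much is known about penalized paths. They are piecewise linear for the Lasso (Efron et al. (2004), Rosset and Zhu (2007)) and for the MCP (Zhang (2010)). Under eigenvalue conditions, a Lasso path with $s$ active variables has a Lipschitz constant of order $\sqrt s$; see Berk, Brugiapaglia and Hoheisel (2023). Mairal and Yu (2012) constructed a Lasso path with $(3^p+1)/2$ pieces, using an ill-conditioned design. Li and Singer (2018) showed that the count becomes polynomial after a random perturbation of the design. A count of pieces, however, does not distinguish negligible bends from movements that change a statistical conclusion.

A second line of work belongs to analysis. The map $f\mapsto|f|$ is bounded on the $L^2$ Sobolev spaces of positive order below $3/2$ (Bourdaud and Meyer (1991), Oswald (1992)), and above order one it increases the norm (Musina and Nazarov (2019)). Sharp fractional Hardy inequalities of order below one were proved by Bogdan and Dyda (2011) for half-spaces and by Loss and Sloane (2010) for intervals and other domains. We will see that the smoothness of a penalized path is decided by comparing the norm of $f\mapsto|f|$ with a contraction factor of the design.

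In this paper we count how often $\hbeta_j(\lam)$ passes between significantly positive and significantly negative values. With $s$ selected variables, the Lipschitz bound allows order $s^{1/2}$ such reversals. If the penalized predictors are orthogonal after adjustment for $x_j$, there are $O(s^{1/4})$. We show that, for a strictly convex criterion with any fixed condition number $\kappa>1$, the worst-case exponent lies strictly between $1/3$ and $1/2$. We find it exactly when each penalized coefficient crosses at most one breakpoint of the penalty, and bracket it otherwise. Our examples satisfy every assumption of Theorem 1 of Huang et al. (2013) except the minimum signal condition. Thus stableness cannot be deduced from their remaining assumptions, even for designs arbitrarily close to orthogonal.

Section \ref{method} defines two measures of stableness and writes the path as a fixed point. Section \ref{theory} states the examples and the upper bounds, and Section \ref{numerical} tabulates their exponents. Section \ref{discussion} describes what remains open. The proofs are in the Appendix.

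\section{Method}
\label{method}

\subsection{The semi-penalized path}

Fix $j$. The semi-penalized criterion is
\begin{equation}
\label{crit}
\frac1{2n}\|y-x_j\beta_j-X_{-j}b\|^2+\sum_{k\ne j}\rho(b_k;\lam),\qquad
\rho(t;\lam)=\int_0^{|t|}(\lam-x/\gam)_+\,dx .
\end{equation}
We allow $\gam=\infty$, which gives the Lasso. Let $Q_j$ be the projection onto the orthogonal complement of $x_j$, and put
\[
H=X_{-j}'Q_jX_{-j}/n,\qquad g=X_{-j}'Q_jy/n,\qquad \ell=X_{-j}'x_j/\|x_j\|^2 .
\]
A stationary point of (\ref{crit}) consists of a stationary point $b(\lam)$ of $b'Hb/2-g'b+\sum_k\rho(b_k;\lam)$ together with
\begin{equation}
\label{target}
\hbeta_j(\lam)=x_j'y/\|x_j\|^2-\ell'b(\lam).
\end{equation}
A prime denotes a transpose and a dot denotes a derivative.

Throughout, $0<c_*<c^*$ are bounds on the eigenvalues of the relevant Gram matrix, and $\gam>1/c_*$. Define
\[
\kappa=\frac{c^*-1/\gam}{c_*-1/\gam},\qquad
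c=\{(c^*-1/\gam)(c_*-1/\gam)\}^{1/2},\qquad
\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
We call $\kappa$ the condition number. For the Lasso it is $c^*/c_*$.

The penalty divides the values of $b_k/\lam$ into five \textit{zones},
\[
(-\infty,-\gam),\quad[-\gam,0),\quad\{0\},\quad(0,\gam],\quad(\gam,\infty).
\]
A \textit{breakpoint} is one of the four boundaries between adjacent zones. The Lasso has three zones and two breakpoints. We say that a path has \textit{type} $\nu$ if each coefficient visits at most $\nu+1$ zones, however often it moves between them. Every MCP path has type 4 and every Lasso path has type 2. A Lasso path has type 1 if no penalized coefficient takes both signs.

\subsection{Two measures of stableness}

Fix $\omega>0$ and $D>0$, and let $\lam$ range over $\Lambda=[\lam_0,(1+\omega)\lam_0]$. The \textit{number of reversals} $N$ is the largest integer for which there are $N+1$ increasing points of $\Lambda$ at which $\hbeta_j$ alternates in sign and has absolute value at least $D\lam_0$. We set $N=0$ if there are no such points.

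To interpret $N$, recall that with $\sigma$ known the SPIDR statistic is $z_j=\hbeta_j\|\tilde x_j\|/\sigma$, where $\tilde x_j$ is the residual of $x_j$ on the selected variables. The eigenvalue bound gives $\|\tilde x_j\|^2\ge nc_*$. If $\lam_0\ge2\sigma(c^*\log p/n)^{1/2}$ and $D=1/c_*$, then $|z_j|\ge2(\log p)^{1/2}$ at each of these points. The corresponding $p$-values are at most $p^{-2}$.

Our second measure concerns the derivative. For $0<\alpha<1/2$, the \textit{roughness} of the path is
\[
R_\alpha=\lam_0^{2\alpha-1}\int_\Lambda\int_\Lambda
\frac{\|\dot b(\lam)-\dot b(\mu)\|^2}{|\lam-\mu|^{1+2\alpha}}\,d\lam\,d\mu .
\]
This is a squared Sobolev seminorm of order $1+\alpha$. By (\ref{target}), the same integral for $\hbeta_j$ is at most $\|\ell\|^2R_\alpha$. Both measures are unchanged when $y$ and $\lam_0$ are multiplied by a common factor. They are related by
\begin{equation}
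\label{link}
16D^2\lfloor N/2\rfloor^{2+2\alpha}\le\omega^{1+2\alpha}\|\ell\|^2R_\alpha ,
\end{equation}
which is checked in the Appendix.

\subsection{A fixed point equation}

Suppose the eigenvalues of $H$ lie in $[c_*,c^*]$. Let $G=H-I/\gam$ and $w=g-Gb$. Stationarity means that
\begin{equation}
\label{kkt}
|w_k|\le\lam\ \text{ if } b_k=0,\qquad
w_k=\sgn(b_k)\max(\lam,|b_k|/\gam)\ \text{ if } b_k\ne0 .
\end{equation}
Put $u=cb+w$ and $r=cb-w$. Then (\ref{kkt}) says that $r=\lam F(u/\lam)$ coordinatewise, where $F$ is odd and
\[
F(x)=\begin{cases}-x,&0\le x\le1,\\ x-2,&1\le x\le1+c\gam,\\ x(c\gam-1)/(c\gam+1),&x\ge1+c\gam.\end{cases}
\]
The linear pieces of $F$ correspond to the zones, and their slopes lie in $[-1,1]$. The relation $w+Gb=g$ becomes
\begin{equation}
\label{fixed}
u=Wr+(I+W)g,\qquad r=\lam F(u/\lam),\qquad W=(cI+G)^{-1}(cI-G).
\end{equation}
This is the Peaceman--Rachford form of the problem (Lions and Mercier (1979)).

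The eigenvalues of $H$ lie in $[c_*,c^*]$ exactly when the symmetric matrix $W$ has $\|W\|\le\eta$. Thus (\ref{fixed}) is a contraction, and its unique solution is continuous in $\lam$. Each assignment of zones gives a solution that is affine in $\lam$ and valid on an interval. The path is therefore piecewise linear with finitely many pieces. On a piece with $m$ selected variables, $\|\dot r\|\le\|\dot u\|+2\sqrt m$ and $\|\dot u\|\le\eta\|\dot r\|$. Since $b=(u+r)/(2c)$,
\begin{equation}
\label{lip}
\|\dot u\|+\|\dot b\|\le C\sqrt m ,
\end{equation}
where $C$ depends only on $c$ and $\eta$.

\section{Theoretical properties}
\label{theory}

For $1\le\nu\le4$, define
\begin{equation}
\label{exponents}
\alpha_\nu=\frac1\pi\arcsin\frac{2\sqrt\kappa}{2\sqrt\kappa+\nu(\sqrt\kappa-1)^2},
\qquad e_\nu=\frac1{2+2\alpha_\nu}.
\end{equation}
In particular, $\alpha_1=(2/\pi)\arctan\kappa^{-1/2}$ and $1/3<e_1<e_2<e_4<1/2$.

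\subsection{Unstable paths}

\begin{theorem}
\label{lower}
Fix $0<c_*<c^*$, $\gam\in(1/c_*,\infty]$ and $\omega,D,\eps>0$. There is a constant $C$ with the following property. Suppose that (a) $n\ge p>s\ge C$; and (b)
\[
\lam_0\ge\sigma n^{-1/2}\max\{C(\log s)^{1/2},\,2(c^*\log p)^{1/2}\}.
\]
Then there are a design with all eigenvalues of $X'X/n$ in $[c_*,c^*]$ and a vector $\beta$ with at most $s$ nonzero entries and $\beta_j=0$ such that, with probability at least $1-2/s$,
\[
N\ge s^{e_1-\eps}.
\]
If $\omega\le\min(1,c\gam)/4$, then on the same event the path has type 1 and selects at most $s$ variables in total over $\Lambda$.
\end{theorem}

The criterion in these examples is strictly convex, so the reversals are not caused by jumps between local minima. The second term in (b) is the usual universal penalty level, and it dominates once $p$ exceeds a fixed power of $s$. The design and $\beta$ are chosen before the noise is drawn.

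The construction has three steps. We first build a small system, resembling (\ref{fixed}), whose output oscillates $M$ times while its input moves once across an interval. Its coordinates are translates of a profile that behaves like $\sgn(x)|x|^{1/2+\alpha}$. Passing to the absolute value multiplies the modulus of the Fourier transform of this profile by $\cot(\pi/4-\pi\alpha/2)$. This gain outweighs the contraction $\eta$ precisely when $\alpha>\alpha_1$. We then compose many such systems, borrowing the sawtooth argument that Telgarsky (2016) used for deep networks. Finally, we pair each coordinate with a mirror image. This makes the matrix symmetric, so that it comes from a regression design, and it keeps the noise from accumulating.

\subsection{Limits to instability}

The next result is deterministic. It allows $p>n$, since it uses eigenvalue bounds only on the variables that enter the path.

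\begin{theorem}
\label{upper}
Let $T\subset\{1,\ldots,p\}\setminus\{j\}$ have at most $s$ elements, $s\ge1$. Suppose that (a) the eigenvalues of $X_{T\cup\{j\}}'X_{T\cup\{j\}}/n$ lie in $[c_*,c^*]$ and $\gam>1/c_*$; (b) for each $\lam\in\Lambda$, $b(\lam)$ is a stationary point supported in $T$; and (c) the path has type $\nu$. Then for every $0<\alpha<\alpha_\nu$,
\[
R_\alpha\le Cs\qquad\text{and}\qquad N\le Cs^{1/(2+2\alpha)},
\]
where $C$ depends only on $c_*,c^*,\gam,\omega,D$ and $\alpha$.
\end{theorem}

Condition (c) is no restriction when $\nu=4$, or when $\nu=2$ for the Lasso. For paths of type 1 and $\omega\le\min(1,c\gam)/4$, the two theorems show that the largest possible number of reversals is $s^{e_1+o(1)}$. By (\ref{link}), they also show that $R_\alpha\le Cs$ fails for every $\alpha>\alpha_1$. The exact order of smoothness that such paths possess uniformly in the dimension is therefore
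\[
1+\frac2\pi\arctan\kappa^{-1/2}.
\]

In the setting of Theorem \ref{lower}, the number of selected variables can be replaced by the sparsity of $\beta$.

\begin{corollary}
\label{cor}
In model (\ref{model}), suppose that (a) the eigenvalues of $X'X/n$ lie in $[c_*,c^*]$ and $\gam>1/c_*$; (b) $\beta$ has at most $s$ nonzero entries, $s\ge1$; and (c) $\lam_0\ge4\sigma(c^*\log p/n)^{1/2}$. Then for each $\eps>0$, with probability at least $1-1/p$, we have $N\le Cs^{e_2+\eps}$ for the Lasso and $N\le Cs^{e_4+\eps}$ for the MCP. Here $C$ depends only on $c_*,c^*,\gam,\omega,D$ and $\eps$.
\end{corollary}

It is useful to compare the case of diagonal $H$. There each $\dot b_k$ is bounded and jumps at most twice. The derivative of $\hbeta_j$ thus has total variation at most $C\|\ell_T\|_1=O(\sqrt s)$. Since $N\ge2$ reversals require total variation at least $2DN^2/\omega$, we get $N=O(s^{1/4})$. An arbitrarily small fixed departure from orthogonality raises the worst-case exponent above $1/3$.

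\section{Numerical values}
\label{numerical}

Table \ref{tab} evaluates (\ref{exponents}). For each $\nu$, the difference $e_\nu-1/3$ is of order $\kappa-1$ as $\kappa\to1$, and $1/2-e_\nu$ is of order $\kappa^{-1/2}$ as $\kappa\to\infty$. So for unrestricted paths the bounds determine both limits of the exponent and the rates at which they are approached.

\begin{table}[h]
\caption{\label{tab} Exponents of $s$ in the worst-case number of reversals.}
\begin{center}
\begin{tabular}{lcccc}\hline\hline
Condition number $\kappa$&1.1&2&10&100\\ \hline
$e_1$: lower bound, exact for type 1&0.337&0.359&0.418&0.470\\
$e_2$: upper bound for the Lasso&0.338&0.370&0.442&0.483\\
$e_4$: upper bound for the MCP&0.340&0.385&0.462&0.491\\ \hline\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}
\label{discussion}

Leaving a coefficient unpenalized does not by itself make it insensitive to tuning. When weak signals are present, its significance can depend on changes in $\lam$ of relative size less than $s^{-1/3}$. Our examples are worst-case constructions with large constants, and they do not conflict with the simulations of Huang et al. (2013).

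The bound on $R_\alpha$ uses only (\ref{fixed}), so it also holds for fully penalized paths. It has a consequence for computation. Interpolate $b$ linearly on $m$ equal cells of $\Lambda$. On a cell $J$, the squared error is at most $\int_J\int_J\|\dot b(\lam)-\dot b(\mu)\|^2d\lam\,d\mu$. Under the conditions of Theorem \ref{upper}, its average over $\Lambda$ is therefore $O(s\lam_0^2m^{-2-2\alpha})$. The Lipschitz bound gives only $O(s\lam_0^2m^{-2})$.

Two questions remain. We have not found the exact exponent at a fixed $\kappa$ when coefficients cross several breakpoints, and it may exceed $e_1$. Also, for $p>n$, Theorem \ref{upper} needs eigenvalue bounds on the union of the selected sets. We do not know whether a sparse Riesz condition of the order of the largest single selected set is enough.

\section{Appendix}

By scaling, we take $\lam_0=1$ in all proofs. Absolute values of vectors are taken coordinatewise.

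\medskip\noindent
\textbf{Verification of (\ref{link}).}
Take two consecutive reversals, on adjacent intervals of lengths $l_1$ and $l_2$. The averages of $\ell'\dot b$ on them have opposite signs and sizes at least $2D/l_1$ and $2D/l_2$. By Jensen's inequality, the integral of $\{\ell'\dot b(\lam)-\ell'\dot b(\mu)\}^2$ over their product is at least
\[
4D^2l_1l_2(1/l_1+1/l_2)^2\ge16D^2 .
\]
This pair contributes at least $16D^2(l_1+l_2)^{-1-2\alpha}$ to $\|\ell\|^2R_\alpha$. There are $\lfloor N/2\rfloor$ nonoverlapping pairs, of total length at most $\omega$. Convexity gives (\ref{link}).

\medskip
For the lower bound, define a \textit{circuit} to be a square matrix $A$ with $\|A\|<1$, together with vectors $h_1,h_0,v$. For an input $x\in\real$, its \textit{state} $f(x)$ is the unique solution of
\begin{equation}
\label{circuit}
f=A|f|+h_1x+h_0,
\end{equation}
and its \textit{output} is $\psi(x)=v'|f(x)|$.

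\begin{lemma}
\label{module}
Let $0<\alpha<1/2$ and $\tan(\pi/4-\pi\alpha/2)<\eta_0<1$. For every power of two $M\ge2$, there is a circuit with
\[
\|A\|\le\eta_0,\qquad\|h_1\|\le CM^{1+\alpha},\qquad\|v\|\le C,
\]
such that $|\psi|\le2$ on $\real$ and $\psi(-1+2i/M)=2(-1)^i$ for $0\le i\le M$. The constant $C$ does not depend on $M$.
\end{lemma}

\noindent
\textbf{Proof.}
We prescribe the states $f[0],\ldots,f[M]$ at the grid points and then find $A$. Let $a_k=0$ for $k\le0$, and let $\sum_{k\ge1}a_kz^k=z(1-z)^{-3/2-\alpha}$. For $k\ge1$ we have $0<a_k=O(k^{1/2+\alpha})$. Let $O$ be an orthogonal matrix of order $M/2$ with entries $\pm(M/2)^{-1/2}$. The state has three groups of coordinates:
\begin{align*}
&\text{waves:}&&f_l[i]=a_{i-l}-a_{l-i},&&-M\le l\le2M;\\
&\text{ramps:}&&f_l[i]=C_1M^{\alpha-1/2}(i-l),&&1\le l\le M-1;\\
&\text{spikes:}&&f_l[i]=\eps_1O_{l,(i+1)/2}\ \text{for odd }i,\quad0\ \text{for even }i,&&1\le l\le M/2 .
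\end{align*}
The constants $C_1$ and $\eps_1$ are chosen below.

Write $\Delta$ for the centered second difference in $i$. For a real sequence $\zeta$ supported on $\{1,\ldots,M-1\}$, we compare $\sum_i\zeta_i\Delta f[i]$ with $\sum_i\zeta_i\Delta|f|[i]$. First form these two vectors from the waves alone, with $l$ running over all integers. Call their squared norms $V_-$ and $V_+$.

For a wave, $|f_l[i]|=a_{i-l}+a_{l-i}$. The sequence $\Delta a$ has generating function $(1-z)^{1/2-\alpha}$. Hence $\Delta a_k=O(k^{\alpha-3/2})$, and its Fourier transform is
\[
\phi(\theta)=\{2\sin(\theta/2)\}^{1/2-\alpha}\exp\{\mathrm{i}(1/2-\alpha)(\theta-\pi)/2\},\qquad0<\theta<2\pi .
\]
Parseval's identity gives
\[
V_-=\frac2\pi\int_0^{2\pi}(\mathrm{Im}\,\phi)^2|\hat\zeta|^2d\theta,\qquad
V_+=\frac2\pi\int_0^{2\pi}(\mathrm{Re}\,\phi)^2|\hat\zeta|^2d\theta .
\]
The argument of $\phi$ is at most $\pi/4-\pi\alpha/2$ in absolute value. Also, $\mathrm{Re}\,\phi$ is at least a positive multiple of $\sin^2(\theta/2)$. With $\eta_1=\tan(\pi/4-\pi\alpha/2)$, it follows that
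\[
V_-\le\eta_1^2V_+,\qquad\|\Delta\zeta\|^2\le CV_+ .
\]

By the Cauchy--Schwarz inequality, the waves with $l\notin[-M,2M]$ contribute to $V_+$ at most
\[
C\|\zeta\|^2M\sum_{k>M}k^{2\alpha-3}\le CM^{2\alpha-1}\|\zeta\|^2 .
\]
The ramps contribute $4C_1^2M^{2\alpha-1}\|\zeta\|^2$ to $\|\sum_i\zeta_i\Delta|f|[i]\|^2$. For large $C_1$ they make up for the missing waves, so this squared norm is at least $V_+$. The ramps contribute nothing to $\|\sum_i\zeta_i\Delta f[i]\|^2$. Summation by parts shows that the spikes contribute at most $\eps_1^2\|\Delta\zeta\|^2$ to it. Therefore, for the full state vector,
\[
\Big\|\sum_i\zeta_i\Delta f[i]\Big\|^2\le(\eta_1^2+C\eps_1^2)\Big\|\sum_i\zeta_i\Delta|f|[i]\Big\|^2 .
\]
Choose $\eps_1$ so that $\eta_1^2+C\eps_1^2\le(\eta_0+\eta_1)^2/4$. Then $\Delta|f|[i]\mapsto\Delta f[i]$ defines a linear map of norm at most $(\eta_0+\eta_1)/2$ on the span of the $\Delta|f|[i]$. Extend it by zero on the orthogonal complement, and call it $A$.

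The sequence $f[i]-A|f[i]|$ has vanishing second differences. It thus equals $h_1(-1+2i/M)+h_0$ for some $h_1$ and $h_0$. Comparing $i=0$ with $i=M$ gives
\[
\|h_1\|\le\|f[M]-f[0]\|\le CM^{1+\alpha}.
\]
By uniqueness, the $f[i]$ are the states of this circuit at the grid points.

The function
\[
\psi_0=2-4\eps_1^{-1}(M/2)^{-1/2}\sum_{\text{spikes}}|f_l|
\]
equals $2(-1)^i$ at the $i$th grid point, and its weight vector has norm $4/\eps_1$. Append two coordinates $f_\pm=\eps_2(\psi_0\pm2)$. This increases $\|A\|$ by at most $4\sqrt2\eps_2/\eps_1$, so $\|A\|\le\eta_0$ for small $\eps_2$. The output $\psi=(|f_+|-|f_-|)/(2\eps_2)$ is $\psi_0$ truncated to $[-2,2]$. This proves the lemma.

\medskip\noindent
\textbf{Proof of Theorem \ref{lower}.}
Put $\varrho=\min(1,c\gam)$. Since $N$ is nondecreasing in $\omega$, we may assume $\omega\le\varrho/4$. Choose $\alpha\in(\alpha_1,1/2)$ with $1/(2+2\alpha)>e_1-\eps/3$. Because $\eta=\tan(\pi/4-\pi\alpha_1/2)$, we can fix
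\[
\tan(\pi/4-\pi\alpha/2)<\eta_0<\eta_2<\eta_3<\eta .
\]
Take the circuit of Lemma \ref{module}, and let $K$ be the smallest integer with $K\ge2$ and $\|h_1\|\|v\|/\sqrt K\le\eta_2-\eta_0$. Then $K\le CM^{2+2\alpha}$. Fix $M$ so large that
\begin{equation}
\label{MK}
\log M/\log K\ge e_1-\eps/2 .
\end{equation}
From now on, constants may depend on this circuit, but not on the integer $L$ introduced next.

\smallskip\noindent
\textit{Step 1: composition.}
Form $L$ stages. Stage $l$ consists of $m_l=m_LK^{L-l}$ copies of the circuit, where $m_L$ is a constant chosen in Step 4. Each copy in stage 1 has input $x_0=2(\lam-1)/\omega-1$. Each copy in stage $l+1$ has as input the average output of stage $l$. The combined equations have the form
\[
P=\bA|P|+d_1\lam+d_0
\]
in dimension $n_1\le Cm_LK^L$, and $d_1,d_0$ have bounded entries. The diagonal blocks of $\bA$ are copies of $A$. The block from stage $l$ to stage $l+1$ has norm $\|h_1\|\|v\|/\sqrt K$. Thus $\|\bA\|\le\eta_2$.

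Let $\|P\|_\circ$ be the largest Euclidean norm of the part of $P$ belonging to a single copy. This norm is within a constant factor of the maximum norm. In the induced operator norm,
\begin{equation}
\label{block}
\|\bA\|_\circ\le1+\|h_1\|\|v\|,\qquad
\|\bA'\|_\circ\le\eta_0+\|h_1\|\|v\|/K\le\eta_2 .
\end{equation}

\smallskip\noindent
\textit{Step 2: mirror images and noise.}
Define
\[
W_1=\frac12\begin{pmatrix}\bA+\bA'&\bA-\bA'\\ \bA'-\bA&-\bA-\bA'\end{pmatrix}.
\]
This matrix is symmetric. It sends the sum of the two halves of a vector through $\bA$ to their difference, and the difference through $\bA'$ to the sum. Hence $\|W_1\|=\|\bA\|$. For $0<\vartheta\le1$, let $f=(f^+,f^-)$ be the unique solution of
\begin{equation}
\label{mirror}
f=W_1|f|+\vartheta(d_1,-d_1)\lam+\vartheta(d_0,-d_0)+\xi^*,
\end{equation}
where $\xi^*$ does not depend on $\lam$ and $\|\xi^*\|_\infty\le\vartheta\delta$. This solution is continuous in $\lam$.

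Write $f^\pm=\vartheta(E\pm P)$. Then
\[
|f^+|+|f^-|=2\vartheta(|P|+E_1),\qquad|f^+|-|f^-|=2\vartheta E_2,
\]
where $|E_1|\le|E|$ and $|E_2|\le|E|$. Adding and subtracting the two halves of (\ref{mirror}) gives
\[
E=\bA'E_2+O(\delta),\qquad P=\bA(|P|+E_1)+d_1\lam+d_0+O(\delta),
\]
with errors measured in $\|\cdot\|_\circ$. By (\ref{block}), $\|E\|_\circ\le C\delta$, and therefore $P=\bA|P|+d_1\lam+d_0+O(\delta)$.

For $l\ge1$, let $x_l(\lam)$ be the average of $v'|P|$ over the copies in stage $l$. Each of these copies satisfies (\ref{circuit}) with input $x_{l-1}$ and an error of norm $O(\delta)$. Since $\|A\|\le\eta_0$, it lies within $O(\delta)$ of the state for that input. For small $\delta$ we obtain
\begin{equation}
\label{horse}
|x_l(\lam)-\psi(x_{l-1}(\lam))|\le1/2,\qquad1\le l\le L,\ \lam\in\Lambda .
\end{equation}
In particular $|x_l|\le3$, so $P$ has bounded entries. None of these constants depends on $\vartheta$ or $m_L$. We now fix $\vartheta$ so small that $\|f\|_\infty<\varrho$ on $\Lambda$.

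Suppose $x_{l-1}$ traverses $[-1,1]$ on some interval of values of $\lam$. It takes the $M+1$ grid values in monotone order there. By (\ref{horse}), at these points $x_l$ is alternately at least $3/2$ and at most $-3/2$. Since $x_0$ traverses $[-1,1]$ once, induction shows that $x_L$ traverses $[-3/2,3/2]$ on $M^L$ nonoverlapping intervals.

\smallskip\noindent
\textit{Step 3: a penalized path that solves (\ref{mirror}).}
We use $2n_1$ \textit{working} variables and $2n_2$ \textit{clock} variables. The latter supply the required dependence on $\lam$. Let
\[
q=(I+W_1)\one+\vartheta(d_1,-d_1),
\]
which has bounded entries by (\ref{block}). On the working and clock variables, set
\[
W=\begin{pmatrix}W_1&-q\one'/(2n_2)\\-\one q'/(2n_2)&0\end{pmatrix}.
\]
All other entries of $W$ are zero. If $n_2$ is a large multiple of $n_1$, then $\|W\|\le\eta_3$.

Put $u_0=1+\varrho/2$ and define a vector $h$ as follows. On the working variables, $h=\vartheta(d_0,-d_0)+u_0q/2$. On the first $n_2$ clock variables, $h_k=u_0$. On $n_3$ further \textit{offset} variables, $h_k=1/2$. All other entries are zero. Consider
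\begin{equation}
\label{noisy}
u=Wr+h+\xi,\qquad r=\lam F(u/\lam).
\end{equation}
Assume that $|\xi_k|\le\delta_1$ on the working, clock and offset variables, where $\delta_1$ is a small constant, and that $|\xi_k|\le1$ elsewhere. We exhibit the solution of (\ref{noisy}).

Let $\bar\xi$ be the average of $\xi$ over the first half of the clock variables minus its average over the second half. Let $f$ solve (\ref{mirror}) with $\xi^*=\xi-q\bar\xi/2$ on the working variables. Step 2 applies if $\delta_1$ is small. On these variables put $u=f+\lam\one$. Since $\|f\|_\infty<\varrho$, we have there
\[
r=|f|-\lam\one,\qquad b=(f+|f|)/(2c).
\]

On the clock variables put $u_k=h_k+\xi_k-q'r/(2n_2)$, the inner product being over the working variables. The last term is $O(n_1/n_2)$. So $|u_k-h_k|<\varrho/4$ when $n_2/n_1$ is large and $\delta_1$ is small. Hence $r_k=u_k-2\lam$ on the first half and $r_k=-u_k$ on the second half. The common term $q'r/(2n_2)$ cancels in their sum:
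\[
\sum_{\text{clock}}r_k=n_2(u_0-2\lam+\bar\xi).
\]
Substituting this into the working rows of (\ref{noisy}) gives exactly (\ref{mirror}).

On all remaining variables, $u_k=h_k+\xi_k\in[-1,1]$ and $b_k=0$. We have thus found the unique solution of (\ref{noisy}). Each $b_k/\lam$ stays in $[0,\gam)$, so the path has type 1.

\smallskip\noindent
\textit{Step 4: the design.}
Define
\[
H=I/\gam+c(I-W)(I+W)^{-1},\qquad\beta_{-j}=H^{-1}(I+W)^{-1}h,\qquad\beta_j=0 .
\]
Since $\|W\|\le\eta_3<\eta$, the eigenvalues of $H$ lie in a fixed compact subinterval of $(c_*,c^*)$. So does $a=c+1/\gam$. The vector $\beta$ is supported on the working, clock and offset variables, and it equals $1/(2a)$ on the last group.

Let $\ell$ equal $Dcv/(\vartheta m_L)$ on both mirror images of every copy in stage $L$. Because $b^++b^-=\vartheta(|P|+E_1+E)/c$,
\begin{equation}
\label{read}
\ell'b(\lam)=D\{x_L(\lam)+O(\delta)\}.
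\end{equation}
This part of $\ell$ has norm $O(m_L^{-1/2})$, and its inner product with $\beta_{-j}$ is $O(\sqrt{n_1+n_2})$. Give $\ell$ the common value on the offset variables that makes $\ell'\beta_{-j}=0$, and set its other entries to zero. The offset part has norm $O(\sqrt{(n_1+n_2)/n_3})$ and does not affect (\ref{read}). Taking $m_L$ and $n_3/n_1$ to be large constants makes $\|\ell\|$ as small as we wish. Then
\[
\Sigma=\begin{pmatrix}a&a\ell'\\ a\ell&H+a\ell\ell'\end{pmatrix},
\]
with variable $j$ listed first, has eigenvalues in $[c_*,c^*]$. As $n\ge p$, there is a design with $X'X/n=\Sigma$. Its quantities $H$ and $\ell$ in Section \ref{method} are the ones just defined.

Under (\ref{model}), equation (\ref{fixed}) is (\ref{noisy}) with $\xi=(I+W)X_{-j}'Q_j\veps/n$. Moreover,
\[
\hbeta_j(\lam)=-\ell'b(\lam)+x_j'\veps/(na).
\]
The number of working, clock and offset variables is at most $C_2K^L$ for a constant $C_2$. Take the largest $L$ with $C_2K^L\le s$.

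Each $\xi_k$ is centered normal with variance at most $4c^*\sigma^2/n$. If $C$ in (b) is large, then with probability at least $1-1/s$ we have $|\xi_k|\le\delta_1$ on these three groups and $|x_j'\veps|/(na)\le D/4$. The other $\xi_k$ have variance at most $c^*\sigma^2/n$. By (b), they all lie in $[-1,1]$ with probability at least $1-1/p$. Choose $\delta$ so that the error in (\ref{read}) is at most $D/4$. On both events, Step 2 gives $N\ge M^L$. By (\ref{MK}), $M^L\ge s^{e_1-\eps}$ for large $s$. The proof is complete.

\medskip
We turn to the upper bound. Fix $0<\alpha<1/2$. Let $\cP$ be the class of continuous piecewise linear functions on $\real$ that have finitely many pieces and equal a single constant outside a bounded set. Define
\[
\|f\|_\alpha^2=\frac1{2\pi}\int|\xi|^{2\alpha}\,|\widehat{\dot f}(\xi)|^2d\xi
=C_\alpha\iint\frac{\{\dot f(x)-\dot f(y)\}^2}{|x-y|^{1+2\alpha}}\,dx\,dy ,
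\]
and let $\langle\cdot,\cdot\rangle_\alpha$ be the associated bilinear form. The seminorm is finite on $\cP$ because $\alpha<1/2$. For vector functions we add the squared seminorms of the coordinates.

\begin{lemma}
\label{orth}
If $f_1,\ldots,f_m\in\cP$ vanish outside disjoint bounded open intervals $I_1,\ldots,I_m$, respectively, then
\[
\sum_{i\ne k}|\langle f_i,f_k\rangle_\alpha|\le\sin(\pi\alpha)\sum_i\|f_i\|_\alpha^2 .
\]
If $f_i$ and $f_k$ are nonnegative, then $\langle f_i,f_k\rangle_\alpha\ge0$.
\end{lemma}

\noindent
\textbf{Proof.}
Let $\tau=1+\alpha$. Away from the origin, the inverse Fourier transform of $|\xi|^{2\tau}$ is $\pi^{-1}\Gamma(2\tau+1)\sin(\pi\alpha)|x|^{-1-2\tau}$. Hence, for $i\ne k$,
\begin{equation}
\label{kernel}
\langle f_i,f_k\rangle_\alpha=\frac{\Gamma(2\tau+1)\sin(\pi\alpha)}\pi
\iint\frac{f_i(x)f_k(y)}{|x-y|^{1+2\tau}}\,dx\,dy .
\end{equation}
If the intervals touch, move them apart and pass to the limit. Dominated convergence applies, since both functions vanish linearly at the common endpoint and $\tau<3/2$. This proves the second assertion.

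For $I=(a,b)$ and any real $x$, put $d_I(x)=|x-a||x-b|/(b-a)$. We claim that each $f\in\cP$ vanishing outside $I$ satisfies
\begin{equation}
\label{hardy}
\|f\|_\alpha^2\ge\frac{\Gamma(\tau+1/2)^2}\pi\int_If^2d_I^{-2\tau}.
\end{equation}
We may take $I=(0,1)$. By dilation, mollification and Fatou's lemma, it suffices to treat $f\in C_c^\infty(0,1)$. Following the use of inversion in Loss and Sloane (2010), let
\[
f^*(t)=(1+t)^{2\tau-1}f\{t/(1+t)\},\qquad t>0,
\]
and let $f^*(t)=0$ for $t\le0$. The integral $\int|\xi|^{2\tau}\hat f(\xi)\hat f(-\xi)d\xi$ is unchanged when $f$ is replaced by $f^*$. For $-1/2<\tau<0$, this is a change of variables in the convergent integral with kernel $|x-y|^{-1-2\tau}$. Both sides are analytic on $\mathrm{Re}\,\tau>-1/2$, so equality holds for our $\tau$. Thus $\|f^*\|_\alpha=\|f\|_\alpha$.

Now $f^*(t)=\Gamma(\tau)^{-1}\int_0^t(t-x)^{\tau-1}\varphi(x)dx$, where $\varphi$ is the Riemann--Liouville derivative of $f^*$. Since $|\hat\varphi(\xi)|=|\xi|^\tau|\widehat{f^*}(\xi)|$, we have $\|\varphi\|_{L^2}=\|f^*\|_\alpha$. Theorem 329 of Hardy, Littlewood and P\'olya (1952) states, for such an integral, that
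\[
\|t^{-\tau}f^*\|_{L^2(0,\infty)}\le\frac{\Gamma(1/2)}{\Gamma(\tau+1/2)}\|\varphi\|_{L^2(0,\infty)} .
\]
The square of the left side is $\int_0^1f^2d_I^{-2\tau}$. This proves (\ref{hardy}).

Next, for $x\in I$,
\begin{equation}
\label{beta}
\int_{\real\setminus I}\frac{d_I(y)^{\tau-1/2}}{|x-y|^{1+2\tau}}\,dy
=\frac{\Gamma(\tau+1/2)^2}{\Gamma(2\tau+1)}\,d_I(x)^{-\tau-1/2}.
\end{equation}
Indeed, when $I=(0,1)$, the substitution $t=y/(y-1)$ turns the left side into the beta integral
\[
(1-x)^{-1-2\tau}\int_0^\infty t^{\tau-1/2}\{t+x/(1-x)\}^{-1-2\tau}dt .
\]
For $y\in I_k$ and $i\ne k$, we have $d_{I_k}(y)\le\mathrm{dist}(y,I_i)\le d_{I_i}(y)$. The weighted arithmetic-geometric mean inequality, symmetry in $(i,k)$ and (\ref{beta}) now give
\begin{align*}
\sum_{i\ne k}\iint\frac{|f_i(x)f_k(y)|}{|x-y|^{1+2\tau}}\,dx\,dy
&\le\sum_{i\ne k}\int_{I_i}\int_{I_k}
\Big\{\frac{d_{I_k}(y)}{d_{I_i}(x)}\Big\}^{\tau-1/2}\frac{f_i(x)^2}{|x-y|^{1+2\tau}}\,dy\,dx\\
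&\le\frac{\Gamma(\tau+1/2)^2}{\Gamma(2\tau+1)}\sum_i\int_{I_i}f_i^2d_{I_i}^{-2\tau}.
\end{align*}
Together with (\ref{kernel}) and (\ref{hardy}), this proves the lemma.

\begin{lemma}
\label{compose}
Let $\Phi$ be continuous and piecewise linear, with at most $\nu$ kinks and slopes in $[-1,1]$. For every $f\in\cP$,
\[
\|\Phi\circ f\|_\alpha\le\Theta\|f\|_\alpha,\qquad
\Theta^2=1+\frac{2\nu\sin(\pi\alpha)}{1-\sin(\pi\alpha)} .
\]
\end{lemma}

\noindent
\textbf{Proof.}
If $f$ has compact support, split it according to the components of $\{f\ne0\}$. Applying Lemma \ref{orth} to the pieces of $f$ and of $|f|$ gives
\begin{equation}
\label{abs}
\|\,|f|\,\|_\alpha^2\le\frac{1+\sin(\pi\alpha)}{1-\sin(\pi\alpha)}\|f\|_\alpha^2 .
\end{equation}
The same lemma shows that two nonnegative, compactly supported functions in $\cP$ with product zero have a nonnegative inner product. Both facts extend to all of $\cP$. To see this, multiply the functions by $\theta(x/m)$, where $\theta\ge0$ is a trapezoid equal to one near the origin. The change in each function has seminorm $O(m^{-1/2-\alpha})$, which tends to zero.

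Let $k_1<\cdots<k_\nu$ include the kinks of $\Phi$, and put $k_0=-\infty$ and $k_{\nu+1}=\infty$. Let $f_i$ be $f$ truncated to $[k_i,k_{i+1}]$. Up to additive constants, $f=\sum_if_i$ and $\Phi\circ f=\sum_it_if_i$ with $|t_i|\le1$. By convexity we may assume $t_i=\pm1$. For $i<l$, the functions $k_{i+1}-f_i$ and $f_l-k_l$ are nonnegative with product zero. Thus $J_{il}=-\langle f_i,f_l\rangle_\alpha\ge0$, and
\[
\Big\|\sum_it_if_i\Big\|_\alpha^2-\|f\|_\alpha^2
=4\sum_{i<l,\ t_i\ne t_l}J_{il}
\le\sum_{m=1}^\nu4\sum_{i<m\le l}J_{il}
=\sum_{m=1}^\nu\big(\|\,|f-k_m|\,\|_\alpha^2-\|f\|_\alpha^2\big).
\]
Applying (\ref{abs}) to each $f-k_m$ proves the lemma.

\medskip\noindent
\textbf{Proof of Theorem \ref{upper}.}
Discard the variables outside $T\cup\{j\}$. Then $H$ is a Schur complement with eigenvalues in $[c_*,c^*]$, and $\|\ell\|^2\le c^*/c_*$. So (\ref{fixed}) and (\ref{lip}) apply. Put $t=1/\lam\in[t_0,1]$, where $t_0=1/(1+\omega)$. The function $U(t)=tu(1/t)$ is piecewise linear and satisfies
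\[
U=WF(U)+t(I+W)g .
\]

The vector $g$ may be large, and we first remove its large part. Call $k$ \textit{linear} if the range of $U_k$ lies in one closed linear piece of $F$. In that case, let $F_k$ be the affine function defining that piece, so that $|F_k(0)|\le2$, and let $V_k(t)=U_k(t)-tU_k(1)$. Otherwise let $V_k=U_k$, and let $F_k$ agree with $F$ on the range of $U_k$ and continue linearly beyond it. By (c), every $F_k$ has at most $\nu$ kinks. Write $\tilde F(V)=(F_k(V_k))_k$. For a constant vector $\tilde h$,
\begin{equation}
\label{reduced}
V(t)=W\tilde F(V(t))+t\tilde h .
\end{equation}
If $k$ is linear, then $V_k(1)=0$. Otherwise $u_k(\lam)/\lam$ equals a kink of $F$ for some $\lam$, so $|V_k(1)|\le C+\int_\Lambda|\dot u_k|$. By (\ref{lip}), $\|V(1)\|\le C\sqrt s$. Evaluating (\ref{reduced}) at $t=1$ gives $\|\tilde h\|\le C\sqrt s$.

Let $\chi(x)=\max(t_0,1-|x|)$. Both $\chi$ and the coordinates of $V\circ\chi$ belong to $\cP$. Substitute $t=\chi(x)$ in (\ref{reduced}) and apply Lemma \ref{compose} to each coordinate. This gives
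\[
\|V\circ\chi\|_\alpha\le\eta\Theta\|V\circ\chi\|_\alpha+\|\chi\|_\alpha\|\tilde h\| .
\]
Since $\eta^{-2}-1=4\sqrt\kappa/(\sqrt\kappa-1)^2$, the inequality $\eta\Theta<1$ is equivalent to $\alpha<\alpha_\nu$. The seminorms are finite, so $\|V\circ\chi\|_\alpha\le C\sqrt s$.

Let $B=\{V+\tilde F(V)\}/(2c)$. Lemma \ref{compose} gives $\|B\circ\chi\|_\alpha\le C\sqrt s$. Differentiating (\ref{reduced}) gives $\|\dot B\|\le C\sqrt s$. Now $B(t)$ differs from $tb(1/t)$ by $t$ times a constant vector, so $\dot b(1/t)=B(t)-t\dot B(t)$. Therefore
\[
\|\dot b(1/t_1)-\dot b(1/t_2)\|\le\|\dot B(t_1)-\dot B(t_2)\|+C\sqrt s\,|t_1-t_2| .
\]
Square this inequality, divide by $|t_1-t_2|^{1+2\alpha}$, and integrate over $[t_0,1]^2$. Since $\chi(x)=1+x$ on $[t_0-1,0]$, the result is at most $C\|B\circ\chi\|_\alpha^2+Cs\le Cs$. Changing variables back to $\lam$ yields $R_\alpha\le Cs$. The bound on $N$ follows from (\ref{link}).

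\medskip\noindent
\textbf{Proof of Corollary \ref{cor}.}
Let $\zeta=X_{-j}'Q_j\veps/n$. By (c), $\|\zeta\|_\infty\le1/2$ with probability at least $1-1/p$. On this event put $\delta(\lam)=b(\lam)-\beta_{-j}$, so that
\[
G\delta=\zeta+\beta_{-j}/\gam-w .
\]
If $\beta_k=0$, then (\ref{kkt}) gives $\delta_k(G\delta)_k=b_k(\zeta_k-w_k)\le0$. For every $k$ we have $|w_k-b_k/\gam|\le\lam$, and hence $\delta_k(G\delta)_k\le(\lam+1/2)|\delta_k|$. Summing over $k$ gives $\delta'G\delta\le C\sqrt s\,\|\delta\|$. Thus $\|G\delta\|\le C\sqrt s$ on $\Lambda$.

A selected variable with $\beta_k=0$ has $|(G\delta)_k|\ge1/2$. So at most $Cs$ variables are selected at each $\lam$, and $\|\dot b\|\le C\sqrt s$ by (\ref{lip}). It follows that
\[
\sum_k\max_{\lam\in\Lambda}(G\delta(\lam))_k^2
\le2\|G\delta(1)\|^2+2\omega\int_\Lambda\|G\dot b\|^2d\lam\le Cs .
\]
Hence at most $Cs$ variables are selected in total over $\Lambda$. Theorem \ref{upper}, with $\nu=2$ or $\nu=4$, now gives the result.

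\end{document}
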